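# The Price of Removing Interactions in Very High Dimensional Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Latin supercube sampling removes the variance due to interactions within groups of input variables, but not the variance due to interactions between groups. This paper finds what it costs to remove the latter. We consider equally weighted averages over $n$ uniformly distributed points, with any dependence among them. The inputs form a fixed number of families, each having at least a constant multiple of $n$ variables. A graph $G$ says which pairs of families must have their two-factor interactions integrated with variance $o(1/n)$, uniformly over the variables. The price of $G$ is the smallest limiting worst case ratio to the Monte Carlo variance at which this can be done.

We show that the price is exactly the approximate projective rank of $G$, a quantity from quantum information theory. More generally, we find the best limiting trade-offs among interactions for methods with a bounded worst case ratio. No such method improves on Monte Carlo uniformly over interactions of three or more variables. Within a class containing randomly shifted lattice rules and scrambled digital nets, the price is the fractional chromatic number of $G$, which can be exponentially larger. If the families have only $o(n)$ variables, the price is one. The optimal rules that we construct need enormous sample sizes.

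## 1 Introduction

The problem in this article is to estimate

$$I=\int_{[0,1)^d}f(X)\,dX\qquad\text{by}\qquad \hat I=\frac1n\sum_{i=1}^n f(X_i),$$

when $d$ is comparable to $n$, larger than $n$, or infinite.

Latin hypercube sampling (LHS) removes the main effects of all $d$ variables from the leading term of the variance. It does so almost for free. Owen [16, 17] shows that its variance never exceeds $n/(n-1)$ times that of Monte Carlo (MC), even when $d=\infty$. Latin supercube sampling (LSS), introduced in [17], partitions the variables into groups and removes the interactions within each group as well.

Interactions between groups remain, so the user of LSS must guess a good partition. We ask what it would cost to remove them too, measuring cost by the factor that has to replace $n/(n-1)$.

The answer depends on how many variables there are. With $o(n)$ variables, all two-factor interactions can be removed while the factor tends to one. With a fixed number of families, each having at least a constant multiple of $n$ variables, the best limiting factor is a graph parameter defined through nearly orthogonal projection matrices. These matrices need not commute. Lattice rules and digital nets can use only commuting ones, and so for some graphs they are far from optimal.

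### 1.1 Examples of interactions between groups

**Queues.** A long queuing simulation has one family of variables for arrivals and another for service times. Any arrival may interact with many services. If both families are infinite, then removing all two-factor interactions between them, uniformly, has price 2. Some other integrand must have its variance doubled.

**Financial valuation.** In a finely discretized model of $k$ assets, the increments of each asset form a family. A portfolio of spread options links some pairs of assets and not others. The linked pairs form a graph, and we find the price of every graph.

**Transport.** Section 8.2 of [17] asks whether to group variables by collision, or by physical component across a few consecutive collisions. Here the groups overlap, but each variable lies in only two of them. Both groupings can be stratified at once with a factor tending to one.

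### 1.2 Outline of this article

#### 1.2.1 Background

Section 2 defines gains and prices and gives a variance formula. Section 3 introduces the matrices and graph parameters in which the answers are expressed.

#### 1.2.2 Survey

Section 4 describes earlier work.

#### 1.2.3 New results

Section 5 gives lower bounds for methods with bounded worst case gain in very high dimensions (Theorem 1). Section 6 attains all of these bounds (Theorem 2). Its main step shows that any finite set of vectors can be made nearly flat, all at once, after a tensor enlargement. Section 7 deduces the price of a graph (Theorem 3). Section 8 finds the price within a class containing the usual randomized lattices and nets (Theorem 4). Section 9 treats smaller families and overlapping groups, and Section 10 has conclusions.

## 2 Gains and prices

### 2.1 Rules and plans

A *rule* is a random list $X_1,\dots,X_n$ in which each $X_i=(X_i^j)_j$ is uniform on $[0,1)^d$, with $d\le\infty$. The points may have any joint distribution. If $f$ has variance $\sigma^2\in(0,\infty)$, its *gain* is

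$$\gamma(f)=nV(\hat I)/\sigma^2 .$$

The *worst case gain* of the rule is $\Gamma=\sup_f\gamma(f)$. MC has $\gamma(f)=1$ for all $f$.

A *plan* is a sequence of rules whose sample sizes $n$ tend to infinity. Limits in $n$ are taken along the plan. Put $\bar\Gamma=\limsup\Gamma$, and call the plan *safe* if $\bar\Gamma<\infty$.

We use the ANOVA decomposition $\sigma^2=\sum_{0<|u|<\infty}\sigma_u^2$, which is extended to $d=\infty$ in [17]. A nonzero $g\in L^2[0,1)^r$ is *pure* if it integrates to zero over each of its arguments.

### 2.2 Families of variables

The variables are divided into families $\mathcal A_1,\dots,\mathcal A_k$, each of size $M=M(n)\le\infty$. The number $k$ is fixed. We call the problem *very high dimensional* if $\liminf M(n)/n>0$. This includes $M=\infty$.

**Definition 1** *For pure $g$, let $\gamma_{a_1\cdots a_r}(g)$ be the supremum of the gain of $g(X^{j_1},\dots,X^{j_r})$ over distinct variables $j_t\in\mathcal A_{a_t}$. The limiting gains of a plan are*

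$$\Theta_{a_1\cdots a_r}=\sup_{g\ \mathrm{pure}}\ \limsup_{n}\ \gamma_{a_1\cdots a_r}(g).$$

The families $a_1,\dots,a_r$ need not be distinct.

**Definition 2** *Let $G$ be a simple graph on $\{1,\dots,k\}$. A plan removes $G$ if $\Theta_a=0$ for every $a$ and $\Theta_{ab}=0$ for every edge $ab$. The price of $G$ is the infimum of $\bar\Gamma$ over plans that remove $G$.*

The supremum over variables is essential. For one fixed $f$, we could stratify a slowly growing set of leading variables and pad the rest by MC. Definition 1 describes problems with no leading variables to favor.

These definitions use $[0,1)$ only as a probability space. Since $[0,1)^s$ is isomorphic to it, "variable" may be read as "group of $s$ variables" for any fixed $s$. The main effects are then the terms that LSS removes, and the two-factor interactions are those between two of its groups.

### 2.3 Level designs

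Let $L\ge2$ and $\delta=1/(L-1)$. Divide $[0,1)$ into $L$ equal *cells*. Let $\phi_1,\dots,\phi_{L-1}$ be an orthonormal basis of the mean zero functions that are constant on cells. Then

$$\delta\sum_{l=1}^{L-1}\phi_l(x)\phi_l(x')=\begin{cases}1,&x,x'\text{ in the same cell},\\-\delta,&\text{otherwise.}\end{cases}\tag{1}$$

In a *level design*, variable $j$ has a random vector $(\eta_1^j,\dots,\eta_n^j)$ with entries in a set of $L$ levels. These vectors are independent over $j$, and

$$X_i^j=\bigl(\pi_j(\eta_i^j)-U_i^j\bigr)/L .$$

Here $\pi_j$ is a uniform random bijection from the levels to $\{1,\dots,L\}$ and $U_i^j\sim U(0,1]$, all independently. Define

$$R_j(i,i')=\delta\bigl(L\,P(\eta_i^j=\eta_{i'}^j)-1\bigr),\qquad \gamma_u=\frac1n\sum_{i,i'}\prod_{j\in u}R_j(i,i').$$

Let $\tilde f$ be the conditional mean of $f$ given the cells of all the variables. Write $\tilde\sigma^2$ for its variance and $\tilde\sigma_u^2$ for its ANOVA variances. The following is a form of the variance formula for randomized orthogonal arrays [15].

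**Lemma 1** *For a level design and $f\in L^2$,*

$$nV(\hat I)=\sum_{0<|u|<\infty}\gamma_u\tilde\sigma_u^2+\sigma^2-\tilde\sigma^2.\tag{2}$$

*In particular $\Gamma=\max(1,\sup_u\gamma_u)$.*

**Proof:** For $i\ne i'$ and $\phi,\psi\in L^2[0,1)$, conditioning on whether the two levels agree gives

$$E\bigl(\phi(X_i^j)\psi(X_{i'}^j)\bigr)=\int\phi\int\psi+R_j(i,i')\,\mathrm{Cov}(\tilde\phi,\tilde\psi).$$

Complete $1,\phi_1,\dots,\phi_{L-1}$ to an orthonormal basis using functions with mean zero in every cell. Finite products of these functions form an orthonormal basis of $L^2[0,1)^d$.

By independence over $j$, distinct products have uncorrelated estimates. A product depending on the variables in $u$ has gain $\gamma_u$ if its nonconstant factors are all among the $\phi_l$, and gain 1 otherwise. This proves (2) for finite sums of products. Both sides of (2) are continuous on $L^2$. ∎

For pure $g$ of norm one, placed on the variables in $u$, the gain is

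$$\gamma_u\|\tilde g\|^2+1-\|\tilde g\|^2,\tag{3}$$

and $\|\tilde g\|\to1$ as $L\to\infty$.

## 3 Matrices and graphs

Let $\tau$ denote the trace of a square matrix divided by its order. Matrices are real. Complex matrices would give the same quantities below, through their real representations of twice the order.

**Definition 3** *$\mathcal Q_k$ is the closure of the set of $k\times k$ matrices $Q_{ab}=\tau(K_aK_b)$, where $K_1,\dots,K_k$ are symmetric positive semidefinite matrices of any common order with $\tau(K_a)=1$.*

Direct sums with multiplicities show that $\mathcal Q_k$ is convex. Its members satisfy $Q_{aa}\ge1$ and $0\le Q_{ab}\le\max(Q_{aa},Q_{bb})$. It is a normalized version of the closure of the completely positive semidefinite cone of Laurent and Piovesan [12].

**Definition 4** *The approximate projective rank $\rho(G)$ is the infimum of those $t>0$ with the following property. For every $\epsilon>0$ there are orthogonal projection matrices $P_1,\dots,P_k$ of a common order, with $\tau(P_a)\ge1/t$ for all $a$ and $\tau(P_aP_b)\le\epsilon$ for all edges $ab$.*

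Taking $\epsilon=0$ gives the projective rank of Mančinska and Roberson [14]. Paulsen et al. [19] study an operator algebra version.

The *fractional chromatic number* $\chi_f(G)$ is the least $t$ for which some random independent set contains each vertex with probability at least $1/t$. It is what Definition 4 gives for diagonal projections, so $\rho(G)\le\chi_f(G)$.

**Proposition 1** *$\rho(G)$ is the minimum of $\max_aQ_{aa}$ over those $Q\in\mathcal Q_k$ that vanish on the edges of $G$.*

**Proof:** The matrices $K_a=k\,e_ae_a^T$ show that such $Q$ exist. The minimum is attained because $\mathcal Q_k$ is closed and its diagonal bounds its other entries.

Given projections as in Definition 4, put $K_a=P_a/\tau(P_a)$. Then $\tau(K_a^2)\le t$, and $\tau(K_aK_b)\le t^2\epsilon$ on edges. A limit point as $\epsilon\to0$ shows that the minimum is at most $t$.

Conversely, let $t$ be the minimum and $0<\epsilon<1$. Choose $K_a$ with $\tau(K_a^2)\le t+\epsilon$, and with $\tau(K_aK_b)\le\epsilon^3$ on edges. Let $P_a$ project onto the eigenspaces of $K_a$ with eigenvalue above $\epsilon$. Since $K_a-\epsilon P_a$ is positive semidefinite, $\tau(P_aP_b)\le\epsilon$ on edges. Also

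$$(1-\epsilon)^2\le\tau(K_aP_a)^2\le(t+\epsilon)\,\tau(P_a).$$

Letting $\epsilon\to0$ gives $\rho(G)\le t$. ∎

For any set $B$ of families,

$$\sum_{a,b\in B}Q_{ab}\ge|B|^2,\tag{4}$$

because $\tau(K^2)\ge\tau(K)^2$ for $K=\sum_{a\in B}K_a$. Hence $\rho(G)$ is at least the clique number of $G$.

## 4 Previous work

Worst case gains have been studied for particular constructions. Owen [16] introduced gain coefficients for scrambled nets, and Goda and Suzuki [7] sharpened the bounds for digital nets. Owen and Pan [18] show that the worst case gain of scrambled Halton points is $O(\log d)$. Gnewuch [6] uses graph colorings to reuse a few coordinates across many overlapping groups. That work bounds the error on a weighted function space, and not the gain over all of $L^2$.

The closest work is on supersaturated designs, which have more factors than runs. Inequality (4) is a form of the Welch bound [20]. Counting coincidences between runs, as we do in Section 5, is a standard way to bound aliasing in multi-level designs; see Xu and Wu [21]. Jones et al. [11] construct two-level designs that are orthogonal between groups of factors and correlated within groups. In our terms they treat the complete graph with $L=2$. Harshaw et al. [9] study a related trade-off between covariate balance and worst case variance in randomized experiments.

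Orthogonal representations of graphs by flat vectors, whose entries all have the same modulus, are used to build quantum colorings. Mančinska and Roberson [13] give a graph with an orthogonal representation in dimension three but no flat one in that dimension. Lemma 3 below shows that this obstacle disappears in the limit when the space may be enlarged.

We know of no earlier work that finds the best worst case gain over all rules for a general interaction graph, or that relates it to the parameters of Section 3.

## 5 Lower bounds

Take any rule and any $L\ge2$. Let $S_j(i,i')$ be the value of (1) at $x=X_i^j$ and $x'=X_{i'}^j$. For a set $B$ of $m$ variables, where $2\le m<\infty$, put

$$K_B=\frac1m\sum_{j\in B}S_j .$$

This random $n\times n$ matrix takes finitely many values. It is positive semidefinite, with unit diagonal and entries in $[-\delta,1]$.

Let $\theta_{a_1\cdots a_r}$ be the largest value of $\gamma_{a_1\cdots a_r}(g)$ over the products $g=\phi_{l_1}\otimes\cdots\otimes\phi_{l_r}$. There are finitely many of these for fixed $L$, so $\limsup_n\theta_{a_1\cdots a_r}\le\Theta_{a_1\cdots a_r}$.

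**Lemma 2** *If $B_t\subseteq\mathcal A_{a_t}$ are disjoint sets of size $m$, then*

$$\frac1nE\sum_{i,i'}\prod_{t=1}^rK_{B_t}(i,i')\le\theta_{a_1\cdots a_r}.\tag{5}$$

*If $B\subseteq\mathcal A_a$ has size $m$, then*

$$E\,\tau(K_B^2)\le\theta_{aa}+(\Gamma+n\delta)/m.\tag{6}$$

**Proof:** For distinct variables $j_1,\dots,j_r$, equation (1) gives

$$\frac1nE\sum_{i,i'}\prod_tS_{j_t}(i,i')=\delta^r\sum_{l_1,\dots,l_r}\gamma\Bigl(\prod_t\phi_{l_t}(X^{j_t})\Bigr).\tag{7}$$

The right side is an average of gains. Averaging over $j_t\in B_t$ proves (5).

In $E\tau(K_B^2)=m^{-2}\sum_{j,j'}E\tau(S_jS_{j'})$, each term with $j\ne j'$ is at most $\theta_{aa}$ by (7). For $j=j'$, use $S_j(i,i')^2=(1-\delta)S_j(i,i')+\delta$. With (7) for $r=1$, this gives $E\tau(S_j^2)\le\Gamma+n\delta$. ∎

Equation (7) with $r=1$ also gives $\Gamma\ge1-(n-1)\delta$ for every $L$. So every rule has $\Gamma\ge1$.

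**Theorem 1** *For any safe plan in a very high dimensional problem:*

*(a) there is a $Q\in\mathcal Q_k$ with $\Theta_{ab}\ge Q_{ab}$ for all $a,b$, including $a=b$;*

*(b) $\Theta_{a_1\cdots a_r}\ge1$ for all $r\ge3$ and all $a_1,\dots,a_r$.*

**Proof:** Fix $r$, taking $r=2$ in part (a). Choose $c>0$ so that $m=\lfloor cn\rfloor$ satisfies $rm\le M$ for large $n$. The last term of (6) then tends to $\delta/c$.

For (a), choose $m$ variables from each family and let $K_1,\dots,K_k$ be the resulting matrices. By convexity, the matrix with entries $E\tau(K_aK_b)$ belongs to $\mathcal Q_k$. By Lemma 2 it has a limit point $Q^L\in\mathcal Q_k$ as $n\to\infty$, and

$$Q^L_{ab}\le\Theta_{ab}+1_{a=b}\,\delta/c.$$

These matrices are bounded because $\Theta_{ab}\le\bar\Gamma$. Take a limit point as $L\to\infty$.

For (b), consider numbers $x_1,\dots,x_r\in[-\delta,1]$. If their product is negative, then one factor lies in $[-\delta,0)$. At least two other factors remain, and all factors have modulus at most one. Therefore $\prod_tx_t\ge-\delta\sum_tx_t^2$.

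Choose disjoint $B_t\subseteq\mathcal A_{a_t}$ of size $m$ and apply this inequality to the terms with $i\ne i'$ in (5). The terms with $i=i'$ contribute 1, so

$$\theta_{a_1\cdots a_r}\ge1-\delta\sum_{t=1}^rE\tau(K_{B_t}^2).$$

By (6), $\Theta_{a_1\cdots a_r}\ge1-r\delta(\bar\Gamma+\delta/c)$. Let $L\to\infty$. ∎

Part (b) does not prevent the removal of particular high order terms. Antithetic sampling removes every integrand that is odd about the center of the cube, and has $\Gamma=2$. But a safe plan cannot improve on all three-factor interactions uniformly, even by a small fraction.

## 6 Attaining the bounds

The matrices $K_B$ have unit diagonal and arise from partitions of the runs. Those in Definition 3 are arbitrary. This section shows that the difference does not matter in the limit. We pass from arbitrary vectors to nearly flat vectors, then to signs, and then to $L$ levels.

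### 6.1 Flattening

**Lemma 3** *Let $v_1,\dots,v_J$ be unit vectors in $\mathbb R^D$ and let $\epsilon>0$. There are integers $T$ and $N$ with $DT\le N\le(1+\epsilon)DT$, a linear isometry $U:\mathbb R^D\otimes\mathbb R^T\to\mathbb R^N$, and orthonormal bases $\mathcal B_1,\dots,\mathcal B_J$ of $\mathbb R^T$, such that*

$$\|U(v_s\otimes w)\|_\infty^2\le(1+\epsilon)^3/N\qquad\text{for all $s$ and all }w\in\mathcal B_s .$$

One isometry has to serve all of the vectors, and only the basis may depend on $s$. The proof first makes the nonzero entries nearly equal in size, and then spreads them over nearly all coordinates. The second step uses the device known in quantum computing as phase kickback.

**Proof:** Let $\mathcal H=\{2^\alpha12^\beta:\alpha,\beta=0,1,2,\dots\}$. Every member is the order of a Hadamard matrix. We scale Hadamard matrices to be orthogonal.

Because $\log_212$ is irrational, there is a $\beta_0$ with the following property. For every $y>0$, some integers $0\le\beta\le\beta_0$ and $\nu$ satisfy

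$$2^\nu/(1+\epsilon)\le12^\beta y\le2^\nu.\tag{8}$$

It follows that $[x,(1+\epsilon)x]$ meets $\mathcal H$ for all $x$ above some $x_0$.

*Step 1: equalizing the entries.* Fix $x>x_0$. For each nonzero component $v_{sp}$ choose $A_{sp}\in\mathcal H$ with

$$x\le A_{sp}|v_{sp}|\le(1+\epsilon)x .$$

Put $A_{sp}=1$ if $v_{sp}=0$. Choose an integer $t\ge\beta_0$ that is at least as large as every exponent used in the $A_{sp}$, and for which $h=24^t>x_0$. By (8), for each $s$ there are $A_{s0}=12^\beta$ with $\beta\le t$ and an integer $\nu_s$ such that

$$P_s=hx^{-2}\prod_{p=0}^DA_{sp}\in\bigl[2^{\nu_s}/(1+\epsilon),\,2^{\nu_s}\bigr].$$

Let $H$ be the tensor product of $t$ Hadamard matrices of order 2 and $t$ of order 12. For $A=2^\alpha12^\beta$ with $\alpha,\beta\le t$, define an orthonormal basis $\mathcal B(A)$ of $\mathbb R^h$ as follows. Use the rows of the Hadamard matrix in $\alpha$ factors of order 2 and $\beta$ factors of order 12. Use the standard basis in the other factors. Each $w\in\mathcal B(A)$ has $A$ nonzero entries of equal modulus, and $Hw$ has $h/A$ nonzero entries of equal modulus.

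Put $T_1=h^{D+1}$. Define an orthogonal map $U_1$ on $\mathbb R^D\otimes\mathbb R^{T_1}$ by

$$U_1(e_p\otimes w_0\otimes\cdots\otimes w_D)=e_p\otimes w_0\otimes\cdots\otimes Hw_p\otimes\cdots\otimes w_D,\qquad 1\le p\le D.$$

Let $\mathcal B_s'$ be the tensor product of the bases $\mathcal B(A_{s0}),\dots,\mathcal B(A_{sD})$.

Take $w\in\mathcal B_s'$ and $y=U_1(v_s\otimes w)$. Block $p$ of $y$ has squared norm $v_{sp}^2$. When this is nonzero, the block has $P_sx^2/A_{sp}^2$ nonzero entries of equal modulus. This count lies between $P_sv_{sp}^2/(1+\epsilon)^2$ and $P_sv_{sp}^2$. Therefore

$$|\mathrm{supp}\,y|\le2^{\nu_s},\qquad\|y\|_\infty^2\le(1+\epsilon)^32^{-\nu_s}.\tag{9}$$

In particular $\nu_s\ge0$.

*Step 2: filling the coordinates.* List all the vectors obtained in Step 1 as $y_1,\dots,y_F\in\mathbb R^{N_1}$, where $N_1=DT_1$. Let $Z_\iota=\mathbb F_2^{\nu}$, where $\nu$ is the exponent belonging to $y_\iota$ in (9). Choose a map $\psi_\iota:\{1,\dots,N_1\}\to Z_\iota$ that is one to one on the support of $y_\iota$. Choose a Hadamard matrix $H'$ of order $N_2\in[N_1,(1+\epsilon)N_1]$.

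Put $T_2=\prod_\iota|Z_\iota|$ and $N=N_2T_2$. For functions $w_\iota$ on $Z_\iota$ and $1\le p\le N_1$, define

$$U_2\Bigl(e_p\otimes\bigotimes_\iota w_\iota\Bigr)=H'e_p\otimes\bigotimes_\iota w_\iota\bigl(\cdot+\psi_\iota(p)\bigr).$$

This is an isometry from $\mathbb R^{N_1}\otimes\mathbb R^{T_2}$ to $\mathbb R^N$, because the $H'e_p$ are orthonormal and translations are orthogonal maps.

For the vector $y_\iota$, use the basis of $\mathbb R^{T_2}$ that has standard basis vectors in factor $\iota$ and normalized characters in every other factor. Let $w'$ belong to this basis. Translation changes a character only by a sign. In factor $\iota$, it sends the standard basis vector to different positions for different $p\in\mathrm{supp}\,y_\iota$. So at most one $p$ contributes to any entry of $U_2(y_\iota\otimes w')$. By (9), the square of that entry is at most

$$\frac{(1+\epsilon)^3}{|Z_\iota|}\cdot\frac1{N_2}\cdot\prod_{\iota'\ne\iota}\frac1{|Z_{\iota'}|}=\frac{(1+\epsilon)^3}{N}.$$

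Finally put $T=T_1T_2$ and $U=U_2(U_1\otimes\mathrm{Id})$. Let $\mathcal B_s$ consist of all $w\otimes w'$, where $w\in\mathcal B'_s$ and $w'$ is in the basis chosen for $U_1(v_s\otimes w)$. This is an orthonormal basis of $\mathbb R^T$, and $N/(DT)=N_2/N_1\in[1,1+\epsilon]$. ∎

### 6.2 Signs

**Lemma 4** *For every $Q\in\mathcal Q_k$ and $\epsilon'>0$, there are an integer $N$ and random vectors $x^1,\dots,x^k\in\{-1,1\}^N$ whose second moment matrices $C_a=E(x^a(x^a)^T)$ satisfy $|\tau(C_aC_b)-Q_{ab}|\le\epsilon'$ for all $a,b$.*

**Proof:** It is enough to treat $Q_{ab}=\tau(K_aK_b)$ with $K_a$ of order $D$. Fix an orthonormal eigenbasis of each $K_a$, and apply Lemma 3 to all of these eigenvectors.

For family $a$, pick an eigenvector $v$ of $K_a$ with probability equal to its eigenvalue divided by $D$. Then pick $w$ uniformly from the basis attached to $v$. The vector

$$y=N^{1/2}(1+\epsilon)^{-3/2}\,U(v\otimes w)$$

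has entries in $[-1,1]$. Its second moment matrix is

$$Y_a=\frac{N}{(1+\epsilon)^3DT}\,U(K_a\otimes\mathrm{Id})U^T .$$

Hence

$$\tau(Y_a)=(1+\epsilon)^{-3},\qquad\tau(Y_aY_b)=\frac{N}{(1+\epsilon)^6DT}\,Q_{ab}.$$

Given $y$, let the entries of $x^a$ be independent signs with means equal to the entries of $y$. Then $C_a=Y_a+\Delta_a$, where $\Delta_a$ is diagonal and nonnegative with $\tau(\Delta_a)\le3\epsilon$. The diagonal entries of $C_b$ and $Y_a$ lie in $[0,1]$, so

$$\tau(C_aC_b)-\tau(Y_aY_b)=\tau(\Delta_aC_b)+\tau(Y_a\Delta_b)\in[0,6\epsilon].$$

Take $\epsilon$ small enough. ∎

### 6.3 From two levels to many

Signs control one function of each variable. We need to control all $L-1$ contrasts without increasing the gains. To do so, we give each contrast its own coordinate of the run label.

**Lemma 5** *Let $C_1,\dots,C_k$ be second moment matrices of random sign vectors of length $N$, and let $L=2^\ell$ with $\ell\ge1$. There is a level design with $n=LN^{L-1}$ and $M=\infty$ in which $\gamma_{\{j\}}=0$ for all $j$,*

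$$\gamma_{\{j,j'\}}=\frac L{L-1}\,\tau(C_aC_b)\qquad\text{for distinct }j\in\mathcal A_a,\ j'\in\mathcal A_b,$$

*and $|\gamma_u-1|\le2\delta\max_a\tau(C_a^2)$ for $|u|\ge3$.*

**Proof:** The levels are the elements of $\mathbb F_2^\ell$. Let $\Lambda=\mathbb F_2^\ell\setminus\{0\}$. Label the runs by $i=(y,z)$, where $y\in\{1,\dots,N\}^\Lambda$ and $z\in\mathbb F_2^\ell$.

Each variable $j\in\mathcal A_a$ is generated independently as follows. For each $\mu\in\Lambda$, draw an independent sign vector $x_\mu$ with second moment matrix $C_a$. Given these, draw $h_\mu(t)$ for $t=1,\dots,N$, independently and uniformly from

$$\{h\in\mathbb F_2^\ell:(-1)^{\mu\cdot h}=x_\mu(t)\}.$$

Put

$$\eta^j_{(y,z)}=z+\sum_{\mu\in\Lambda}h_\mu(y_\mu).$$

For $\lambda=\mu$, the mean of $(-1)^{\lambda\cdot(h_\mu(t)+h_\mu(t'))}$ is $C_a(t,t')$. For any other $\lambda\in\Lambda$, the signs $(-1)^{\lambda\cdot h_\mu(t)}$ are independent and fair, so the mean is $1_{t=t'}$. Expanding the indicator of equal levels in characters gives

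$$R_j\bigl((y,z),(y',z')\bigr)=\delta\sum_{\lambda\in\Lambda}(-1)^{\lambda\cdot(z+z')}\,C_a(y_\lambda,y'_\lambda)\prod_{\mu\ne\lambda}1_{y_\mu=y'_\mu}.\tag{10}$$

Summing over $z$ gives zero, so $\gamma_{\{j\}}=0$.

Now multiply two such kernels, for families $a$ and $b$, and sum over $z$ and $z'$. Only terms with the same $\lambda$ survive, each with a factor $L^2$. Summing over $y$ and $y'$ then gives $N^{L-1}\tau(C_aC_b)$ for each $\lambda$. Thus

$$\frac1n\sum_{i,i'}R_j(i,i')R_{j'}(i,i')=\frac{\delta^2(L-1)L^2N^{L-1}}{n}\,\tau(C_aC_b)=\frac L{L-1}\,\tau(C_aC_b).\tag{11}$$

This identity also holds for $j=j'$.

If $y=y'$ and $z\ne z'$, then (10) equals $-\delta$. If $y\ne y'$, then at most one $\lambda$ contributes to (10). So $|R_j(i,i')|\le\delta$ whenever $i\ne i'$. For $|u|\ge3$, choose distinct $j,j'\in u$ and bound the other factors to get

$$|\gamma_u-1|\le\frac\delta n\sum_{i\ne i'}|R_j(i,i')R_{j'}(i,i')|.$$

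The Cauchy–Schwarz inequality and (11) finish the proof. ∎

**Theorem 2** *For every $Q\in\mathcal Q_k$ there is a plan with $M=\infty$ for which $\Gamma\to\max_aQ_{aa}$ and*

$$\Theta_a=0,\qquad\Theta_{ab}=Q_{ab},\qquad\Theta_{a_1\cdots a_r}=1\quad(r\ge3).$$

*For each fixed $f\in L^2$, this plan has*

$$V(\hat I)=\frac1n\Bigl(\sum_{|u|=2}Q_u\sigma_u^2+\sum_{3\le|u|<\infty}\sigma_u^2\Bigr)+o\Bigl(\frac1n\Bigr),\tag{12}$$

*where $Q_u=Q_{ab}$ when the two variables of $u$ belong to families $a$ and $b$.*

**Proof:** For each $\ell$, apply Lemma 4 with $\epsilon'=1/\ell$, and then Lemma 5 with $L=2^\ell$. The sample sizes tend to infinity. Uniformly in $u$, the coefficient $\gamma_u$ tends to $0$, $Q_u$ or $1$, according as $|u|$ is one, two or larger.

Lemma 1 gives the limit of $\Gamma$, and (3) gives the limiting gains. Since $\tilde f\to f$ in $L^2$, equation (12) follows from (2). ∎

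Dropping variables gives the same limiting gains in any very high dimensional problem. One can also fill in all sample sizes. Use independent replicates of one rule, add MC points to reach $n$, and let $\ell$ grow slowly enough that the added points are a vanishing fraction.

## 7 The price of a graph

**Theorem 3** *In a very high dimensional problem, the price of $G$ is $\rho(G)$, and some plan attains it.*

**Proof:** Suppose that a safe plan removes $G$. The matrix $Q$ from Theorem 1 is nonnegative, so it vanishes on the edges. It also has $Q_{aa}\le\Theta_{aa}\le\bar\Gamma$. Proposition 1 gives $\bar\Gamma\ge\rho(G)$. Conversely, apply Theorem 2 to a minimizer in Proposition 1. ∎

The complete graph on $k$ families has price $k$, and a bipartite graph with at least one edge has price 2. More generally, a perfect graph has price equal to its clique number, since that number equals its chromatic number.

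Partial removal also has a cost. For two families, (4) and Theorem 1 give

$$\Theta_{11}+\Theta_{22}+2\Theta_{12}\ge4.$$

Variance removed between the families reappears within them.

No algorithm computes the price of every graph. We deduce this from a theorem of Harris [8], which rests on [10]; see also Culf and Mastel [3]. For a graph with edge set $\mathcal E$, let

$$\mathrm{cut}(G)=\sup\frac1{|\mathcal E|}\sum_{ab\in\mathcal E}\Bigl(1-\sum_{c=1}^3\tau(P_{ac}P_{bc})\Bigr).$$

The supremum is over projection matrices of any common order with $P_{a1}+P_{a2}+P_{a3}=\mathrm{Id}$ for each $a$. The theorem says that for some $\alpha\in(0,1)$, it is undecidable whether $\mathrm{cut}(G)=1$ or $\mathrm{cut}(G)<\alpha$.

**Corollary 1** *In very high dimensions, no algorithm distinguishes graphs of price 3 from graphs of price at least $6/(1+\alpha)$.*

**Proof:** Let $G'$ have vertices $(a,c)$ for $c=1,2,3$. Join $(a,c)$ to $(a,c')$ when $c\ne c'$, and to $(b,c)$ when $ab\in\mathcal E$. This graph contains triangles, so $\rho(G')\ge3$.

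Suppose that $\mathrm{cut}(G)=1$. Take nearly optimal projections and form direct sums over the three cyclic relabelings of $c$. Every normalized trace becomes $1/3$, so $\rho(G')=3$.

Conversely, take $t>\rho(G')$ and projections as in Definition 4. Use the norm $\tau(A^TA)^{1/2}$. For projections $P$ and $P'$, the matrix $(\mathrm{Id}-P)P'(\mathrm{Id}-P)$ is within $2\tau(PP')^{1/2}$ of $P'$. Its spectral projection for eigenvalues above $1/2$ is a nearest projection to it. That projection is therefore within $4\tau(PP')^{1/2}$ of $P'$, and it is orthogonal to $P$.

Applying this twice makes each triple exactly orthogonal, with changes of size $O(\sqrt\epsilon)$. The complement of the sum of a triple has normalized trace at most $1-3/t+O(\sqrt\epsilon)$. Add it to the first member of the triple. Letting $\epsilon\to0$ gives $\mathrm{cut}(G)\ge1-2(1-3/t)$. Hence $\mathrm{cut}(G)<\alpha$ implies $\rho(G')\ge6/(1+\alpha)$. Now apply Theorem 3. ∎

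## 8 Lattices and digital nets

### 8.1 Stationary rules

**Definition 5** *A rule is stationary if its runs can be labeled by a finite abelian group, and there is a random element $W$ with two properties. Given $W$, the columns $(X_i^j)_i$ are independent over $j$. Given $W$, the distribution of $(X_i^j,X_{i'}^j)$ depends on the runs only through $i-i'$.*

Lattice rules with Cranley–Patterson rotations are stationary. So are digital nets over a finite field with digital shifts, with linear scrambling followed by a shift, or with nested uniform scrambling. The generating vectors or matrices may be random with any joint distribution, since they can be put into $W$.

Here is a simple stationary rule. Let $q$ be prime and $n=q^e$, and label the runs by $\mathbb F_q^e$. Choose random nonzero vectors $c_1,c_2,\dots\in\mathbb F_q^e$. Given these, use the level design with $L=q$ and $\eta_i^j=c_j\cdot i$. We call this a *linear rule*.

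**Lemma 6** *In a linear rule, the conditional coefficient $\gamma_u$ is zero when the $c_j$ for $j\in u$ are linearly independent. If each $c_j$ takes any one value with probability at most $1/n_0$, given the earlier vectors, then $\Gamma\le n/n_0$.*

**Proof:** Given the vectors,

$$R_j(i,i')=\delta\sum_{\lambda\in\mathbb F_q\setminus\{0\}}\exp\bigl(2\pi\sqrt{-1}\,\lambda\,c_j\cdot(i-i')/q\bigr).$$

So $\gamma_u$ is $n$ times the fraction of $\lambda\in(\mathbb F_q\setminus\{0\})^u$ for which $\sum_{j\in u}\lambda_jc_j=0$. This proves the first claim.

For fixed $\lambda$, conditioning on the vectors before the last one in $u$ bounds the probability of that equation by $1/n_0$. Thus $E(\gamma_u)\le n/n_0$. The rule is conditionally unbiased, so its variance is the mean of its conditional variance. Now use (2) and $n_0\le n$. ∎

**Theorem 4** *In a very high dimensional problem, the minimum of $\bar\Gamma$ over plans of stationary rules that remove $G$ is $\chi_f(G)$.*

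**Proof:** Take a safe plan of stationary rules that removes $G$. Fix $L$, and form $K_1,\dots,K_k$ as in the proof of Theorem 1(a). The matrices $\bar K_a=E(K_a\mid W)$ are positive semidefinite, with entries depending only on $i-i'$. The characters of the group are therefore eigenvectors of all of them.

Let $\kappa_a\ge0$ be the eigenvalue of $\bar K_a$ at a uniformly random character, using the same character for all $a$. Then

$$E(\kappa_a)=1,\qquad E(\kappa_a\kappa_b)=E\tau(\bar K_a\bar K_b)\le E\tau(K_aK_b).$$

The last step is an equality for $a\ne b$ by conditional independence, and is Jensen's inequality for $a=b$. By Lemma 2, $E(\kappa_a\kappa_b)\to0$ on edges and $\limsup E(\kappa_a^2)\le\bar\Gamma+\delta/c$.

Pass to a limit in distribution along a subsequence. By uniform integrability, the limit has $E(\kappa_a)=1$. By Fatou's lemma, it has $E(\kappa_a^2)\le\bar\Gamma+\delta/c$, and $\kappa_a\kappa_b=0$ almost surely on edges. So $\{a:\kappa_a>0\}$ is a random independent set. By Cauchy–Schwarz, it contains each vertex with probability at least $1/(\bar\Gamma+\delta/c)$. Letting $L\to\infty$ gives $\bar\Gamma\ge\chi_f(G)$.

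For the converse, take an optimal random independent set, and let $p_J$ be the probability that it equals $J$. There are $q+1$ lines through the origin in $\mathbb F_q^2$. Allot $\lfloor(q+1)p_J\rfloor$ of them to each $J$, with no line allotted twice.

For each $j\in\mathcal A_a$, independently choose $c_j$ uniformly from the nonzero vectors on the lines allotted to sets containing $a$. Adjacent families use different lines, so their vectors are linearly independent. For large $q$, Lemma 6 applies with $n=q^2$ and

$$n_0=(q-1)\bigl((q+1)/\chi_f(G)-2^k\bigr).$$

As $q\to\infty$ through the primes, $n/n_0\to\chi_f(G)$. By (3), the plan removes $G$. ∎

For perfect graphs $\rho(G)=\chi_f(G)$, so this simple plan with $n=q^2$ is optimal among all plans.

### 8.2 Stationary rules are not always optimal

Cabello, Estebaranz and García-Alcaine [2] give 18 vectors in $\mathbb R^4$ that form nine orthogonal bases, with each vector in two of them. Take one family per vector, and join orthogonal vectors. The rank one projections give $\rho(G)\le4$, and each basis is a clique, so the price is 4.

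An independent set has at most one vector from each basis, and hence at most four vectors. So every stationary plan that removes this graph has $\bar\Gamma\ge18/4$.

The gap can be exponential. Let $D\ge4$ be a power of two. Take one family for each vector in $\{-1,1\}^D$, and again join orthogonal vectors. The same argument, with the rows of a Hadamard matrix as the clique, shows that the price is $D$. Here Lemma 5 can be applied directly to the given sign vectors.

Frankl and Rödl [5] show that, for an absolute $\epsilon_0>0$, independent sets in this graph have at most $(2-\epsilon_0)^D$ vertices. So every stationary plan that removes it has

$$\bar\Gamma\ge\bigl(2/(2-\epsilon_0)\bigr)^D .$$

These graphs are also the source of an exponential separation between quantum and classical communication [1].

## 9 Smaller families and overlapping groups

The price in Theorem 3 arises because each variable has very many partners. When it has few, we can choose one column at a time while avoiding a small forbidden set. The same idea is used in randomized component-by-component constructions [4].

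**Proposition 2** *Let $d\le\infty$. Suppose that each group has at most $s$ variables, and that each variable lies in at least one and at most $m$ groups. Let $q$ be prime and $n=q^e>mq^{s-1}$. There is a linear rule in which each group $u$ has equally many points in all $q^{|u|}$ products of cells, and*

$$\Gamma\le\frac{n}{n-mq^{s-1}}.$$

**Proof:** For each group containing $j$, forbid the span of the vectors already chosen in that group. At most $mq^{s-1}$ vectors are forbidden, including zero. Choose $c_j$ uniformly from the rest. The vectors within each group are linearly independent, which gives the equal counts. Lemma 6 gives the bound. ∎

For disjoint singletons with $n=q$, this is the LHS bound $n/(n-1)$. For the two transport groupings of Section 1.1, taking $m=2$ and $n=q^s$ gives $\Gamma\le q/(q-2)$.

**Corollary 2** *If $M(n)/n\to0$, then every graph has price 1.*

**Proof:** Use all sets of one or two variables as groups, so that $s=2$ and $m=kM$. For each prime $q$, choose $n=q^e$ large enough that $kM(n)/n\le q^{-2}$. Then $\Gamma\le q/(q-1)$, and by (3) the resulting plan removes every graph. Every rule has $\Gamma\ge1$, as shown in Section 5. ∎

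## 10 Conclusions

For a fixed number of families, the cost of removing interactions changes when the family size reaches the order of $n$. Below that order, two-factor interactions can be removed for free in the limit. At or above it, Theorems 1 and 2 describe what a safe plan can achieve uniformly over the variables. Main effects are free, two-factor interactions can be traded against one another according to $\mathcal Q_k$, and higher order interactions cannot all be improved.

This supports the choice made in LSS, which leaves interactions between groups alone. When there are very many groups, uniformly removing their interactions across even one pair of families must at least double the worst case variance in the limit.

The results are asymptotic and concern equally weighted rules. The rules of Section 6 settle what is possible, but they are far too large to use, and we give no rate for their convergence. The linear rules of Sections 8 and 9 are easy to generate. It remains open whether a rule of practical size can beat the fractional chromatic number for a graph such as the one on 18 families.
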